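\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the consistency criterion\\ for rare-event importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\d{\mathrm{d}}
\def\E{\mathds{E}}
\def\P{\mathds{P}}
\def\R{\mathds{R}}

\begin{document}

\maketitle

\begin{abstract}
We consider the importance sampling estimator of a probability when the event, the densities and the dimension are allowed to vary with the sample size. Beh, Flayac, Morio and Simatos~\cite{Beh26:0} have shown that it is consistent exactly when the likelihood ratio, sampled under the zero-variance distribution, is negligible compared to the sample size. Their proof relies on the general limit theorem for infinitesimal triangular arrays. We deduce both implications from a one-line identity, with no truncation, no variance computation and no limit theorem for sums. The same identity covers sample sizes which do not diverge, and bounds the mean relative error from above and from below.
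\end{abstract}

\section{Introduction}

\subsection{A consistency criterion for rare-event estimation}

Let $f$ be a probability density on $\R^d$ and $A \subset \R^d$ a measurable set with indicator function $\xi_A$ and probability $p = \int f \xi_A > 0$. Given an auxiliary density $g$ such that $f \xi_A = 0$ wherever $g = 0$, importance sampling estimates $p$ by the average $\hat p$ of $f \xi_A / g$ over $n$ independent draws $X_1, \ldots, X_n$ from $g$. In terms of the conditional density $f|_A = f \xi_A / p$, and with $0/0 = 0$, this reads
\[ \frac{\hat p}{p} = \frac{1}{n} \sum_{i=1}^n \ell_A(X_i) \ \text{ with } \ \ell_A = \frac{f|_A}{g}. \]
When $p$ is small or $d$ is large, the basic question is how large $n$ must be for this ratio to approach $1$. Chatterjee and Diaconis~\cite{Chatterjee18:0} related the answer to the tail of $\ell_A(Y_A)$, where $Y_A$ has density $f|_A$, and Block and Shetty~\cite{Block26:0} obtained sample complexity bounds in terms of the integral of this tail. The exact condition, namely that $\ell_A(Y_A)/n$ vanishes in probability, is the main theorem of Beh, Flayac, Morio and Simatos~\cite[Theorem~1]{Beh26:0}. They derive it from the three convergence conditions for triangular arrays of~\cite[Theorem~VII.2.35]{Jacod03:0}. After a change of measure, it is also the Lindeberg-type condition from the classical theory of relative stability of positive sums, see~\cite[\S 28]{Gnedenko54:0}.

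The purpose of this paper is to prove this criterion directly, by computing the mean of $x e^{1-x}$ at $x = \hat p / p$. The tools behind this computation are not new. Its first step is the rule that a sum of i.i.d.\ terms is size-biased by size-biasing one of them, see for instance~\cite{Arratia19:0}. Goldstein~\cite{Goldstein09:0} used the analogous rule for zero biasing to prove the Lindeberg--Feller theorem. The combination of symmetry, convexity and change of measure is also familiar in information theory: the closest argument that we know of is the proof of~\cite[Theorem~7]{Liu19:0}, a one-sided bound for weighted resampling. Our contribution is the choice of the test function, thanks to which one identity gives both implications.

\subsection{Triangular setting} \label{sub:setting}

As in~\cite{Beh26:0}, the parameters $d$, $f$, $g$, $A$ and $n$ depend in an arbitrary way on an index $r$, which is not displayed, and limits are taken as $r \to \infty$. The symbol $\Rightarrow$ stands for convergence in distribution. All our limits are constants, so this is the same as convergence in probability. The estimator $\hat p$ is called consistent when $\hat p / p \Rightarrow 1$.

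It is implicit in~\cite{Beh26:0} that $n \to \infty$: this is used there to show that the array is infinitesimal. Without it the condition is not necessary, since $g = f|_A$ and $n = 1$ give $\hat p = p$ and $\ell_A(Y_A)/n = 1$ almost surely. We therefore make this assumption explicit in Theorem~\ref{thm:NSC}, and Lemma~\ref{lemma:any-n} gives the form of the criterion which holds without it.

\subsection{Notation}

We write $x_+ = \max(x,0)$ and
\[ S = \frac{\hat p}{p}, \quad S' = \frac{1}{n} \sum_{i=2}^n \ell_A(X_i) \quad \text{and} \quad Z = \frac{\ell_A(Y_A)}{n}. \]
These three random variables are nonnegative, and $S'$ is independent of $X_1$. Because $\ell_A g = f|_A$, every measurable $\varphi \geq 0$ satisfies the change of measure formula $\E[\ell_A(X_1) \varphi(X_1)] = \E[\varphi(Y_A)]$. In particular, $\E[S] = 1$ and $\E[S'] = 1 - 1/n$.

\section{Proof of the criterion, and two complements}

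\subsection{Both implications from a single identity} \label{sub:proof}

Consider the function $\psi(x) = x e^{1-x}$ on $[0,\infty)$. Since $\psi'(x) = (1-x) e^{1-x}$, it increases strictly up to $\psi(1) = 1$ and decreases strictly afterwards. Thus $\E[\psi(S)]$ is close to $1$ only if $S$ is concentrated around $1$, and it turns out that this expectation factorizes.

\begin{theorem}[{\cite[Theorem~1]{Beh26:0}}] \label{thm:NSC}
	Let $n \to \infty$. Then $\hat p$ is consistent if and only if $\ell_A(Y_A)/n \Rightarrow 0$.
\end{theorem}

\begin{proof}
	By symmetry, and then by independence and change of measure,
	\begin{equation} \label{eq:identity}
		\E[\psi(S)] = \E \left[ \ell_A(X_1) \, e^{-\ell_A(X_1)/n} \, e^{1-S'} \right] = \E[e^{-Z}] \, \E[e^{1-S'}].
	\end{equation}

	Suppose that $Z \Rightarrow 0$. Jensen's inequality gives $\E[e^{1-S'}] \geq e^{1/n} \geq 1$, so that $\E[\psi(S)] \geq \E[e^{-Z}] \to 1$ by~\eqref{eq:identity}. As $1 - \psi$ is nonnegative, and bounded away from $0$ outside each neighborhood of $1$, Markov's inequality yields $S \Rightarrow 1$.

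	Suppose that $S \Rightarrow 1$. Then $S' \Rightarrow 1$ too, because $\E \lvert S - S' \rvert = 1/n \to 0$. By bounded convergence $\E[\psi(S)] \to 1$ and $\E[e^{1-S'}] \to 1$, so that $\E[e^{-Z}] \to 1$ by~\eqref{eq:identity}. Markov's inequality applied to $1 - e^{-Z} \geq 0$ yields $Z \Rightarrow 0$.
\end{proof}

This proof is complete, and nothing below is needed for it. Note that $n \to \infty$ was only used in the second implication.

\subsection{Arbitrary sample sizes, and relation with the Chatterjee--Diaconis bounds}

We now drop the assumption $n \to \infty$. The example of Section~\ref{sub:setting} suggests centering the likelihood ratio, and so for $s > 0$ we define
\[ T = \frac{\ell_A(Y_A) - 1}{n} \geq -1 \ \text{ and } \ M_s = \E[e^{s(1-S)}] \geq 1, \]
where the last bound is Jensen's inequality. The variable $e^{s(1-S)}$ is the product of the $n$ i.i.d.\ factors $e^{s(1 - \ell_A(X_i))/n}$, each of which therefore has mean $M_s^{1/n}$. Hence the computation~\eqref{eq:identity} takes the form
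\begin{equation} \label{eq:centered}
	\E[S e^{s(1-S)}] = \E[\ell_A(X_1) e^{s(1-S)}] = \E[e^{-sT}] \, M_s^{1-1/n}, \ \text{ with } \ 1 \leq M_s^{1-1/n} \leq M_s.
\end{equation}

\begin{lemma} \label{lemma:any-n}
	For any sequence of sample sizes $n \geq 1$, $\hat p$ is consistent if and only if $(\ell_A(Y_A) - 1)/n \Rightarrow 0$.
\end{lemma}

\begin{proof}
	If $T \Rightarrow 0$, then~\eqref{eq:centered} with $s = 1$ and bounded convergence give $\E[\psi(S)] \geq \E[e^{-T}] \to 1$, and $S \Rightarrow 1$ follows as before. If $S \Rightarrow 1$, then $M_s$ and the left-hand side of~\eqref{eq:centered} tend to $1$ by bounded convergence, and so $\E[e^{-sT}] \to 1$. Taking $s = 1$ and $s = 2$ we get $\E[(e^{-T} - 1)^2] \to 0$, whence $T \Rightarrow 0$.
\end{proof}

Since~\eqref{eq:centered} is exact, it also controls the error for a fixed problem and a fixed sample size.

\begin{lemma} \label{lemma:bounds}
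	Let $n \geq 1$ and $\delta = 1 - \E[e^{-T}]$. Then $0 \leq \delta < 1$ and
	\[ \frac{2 \delta}{e} \leq \E \left \lvert \frac{\hat p}{p} - 1 \right \rvert \leq \sqrt{8 \delta}. \]
\end{lemma}

\begin{proof}
	Clearly $\delta < 1$, and~\eqref{eq:centered} with $s = 1$ gives
	\begin{equation} \label{eq:sandwich}
		1 - \delta \leq \E[\psi(S)] \leq (1 - \delta) M_1.
	\end{equation}
	In particular $\delta \geq 0$, since $\psi \leq 1$. Moreover, $\E \lvert S - 1 \rvert = 2 \E[(1-S)_+]$ because $\E[S] = 1$.

	For $x \in [0,1]$ we have $1 - \psi(x) = \int_x^1 (1-y) e^{1-y} \d y \geq (1-x)^2/2$. The first inequality in~\eqref{eq:sandwich} thus gives $\E[(1-S)_+^2] \leq 2 \delta$, and the upper bound follows from the Cauchy--Schwarz inequality. The second inequality in~\eqref{eq:sandwich} gives
	\[ \delta \leq \delta M_1 \leq M_1 - \E[\psi(S)] = \E[(1-S) e^{1-S}] \leq e \, \E[(1-S)_+], \]
	which is the lower bound.
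\end{proof}

To compare this with~\cite{Chatterjee18:0}, assume that the Kullback--Leibler divergence $D = \E[\log \ell_A(Y_A)]$ is finite and that $n = e^{D+t}$ with $t \geq 0$. Then
\[ \delta \leq \E[1 - e^{-Z}] \leq \E[\min(Z,1)] \leq e^{-t/2} + \P \left( \log \ell_A(Y_A) > D + t/2 \right), \]
so that Lemma~\ref{lemma:bounds} contains, up to a constant factor, the upper bound of~\cite[Theorem~1.3]{Chatterjee18:0}. The intermediate quantity $\E[\min(Z,1)]$ is the integrated coverage of~\cite{Block26:0} at level $n$, divided by $n$.

\section{Opening discussion: where does the simplification come from?}

Three other routes to Theorem~\ref{thm:NSC} may be compared with that of Section~\ref{sub:proof}.

The proof in~\cite{Beh26:0} obtains sufficiency by checking conditions on a truncated mean, on a truncated variance and on the large summands. It obtains necessity from the converse part of~\cite[Theorem~VII.2.35]{Jacod03:0}, which carries the difficulty of that implication. The identity~\eqref{eq:identity} replaces both this theorem and the three verifications.

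Truncation followed by a second moment bound, as in~\cite{Chatterjee18:0}, is an elementary way to prove sufficiency, but necessity then calls for a separate argument. The lower bound of~\cite[Theorem~1.3]{Chatterjee18:0} does not provide it, as it only concerns $n \leq e^D$. For instance, if $g = f$ and $n = 2/p \to \infty$, then $n = 2 e^D$, and yet $\hat p$ is not consistent because $Z = 1/2$.

Finally, the classical method of Laplace transforms~\cite[Chapter~XIII]{Feller71:0} can be applied to the formula
\[ \E[e^{-sS}] = \left( 1 - \frac{1}{n} \E \left[ \frac{1 - e^{-sZ}}{Z} \right] \right)^n. \]
One then has to find the asymptotic behavior of an $n$-th power, and to recover $S \Rightarrow 1$ from the convergence of transforms. Up to a constant factor, $\E[\psi(S)]$ is the derivative of this transform at the single point $s = 1$, and working with it removes both steps. The $n$-th power becomes the factor $\E[e^{1-S'}]$, for which Jensen's inequality or bounded convergence is enough, and the concentration of $S$ is read directly from the fact that $\psi$ peaks at~$1$.

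The question of the speed of convergence, raised in~\cite[Section~4]{Beh26:0}, is not settled by this argument: Lemma~\ref{lemma:bounds} only places the mean relative error between the orders $\delta$ and $\sqrt{\delta}$.

\end{document}
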